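# A short proof of strong convergence for inertial subgradient extragradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Qin and Cho proved that four inertial subgradient extragradient algorithms with a viscosity step converge in norm to a solution of a variational inequality in a real Hilbert space. We give a short, self-contained proof of their four theorems, for their full ranges of parameters. The problem is assumed solvable. The operator is pseudomonotone and sequentially weakly continuous on the feasible set, and it is Lipschitz continuous (for adaptive steps) or uniformly continuous (for Armijo steps) on the whole space. The proof rests on one separating half-space and one estimate for the unsquared distance to the limit. It needs neither a preliminary bound on the iterates nor a lemma on real recursions.

**Keywords** Variational inequality · Subgradient extragradient method · Viscosity method · Pseudomonotone mapping · Strong convergence

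**Mathematics Subject Classification** 47J20 · 47J25 · 65K15

## 1 Introduction

This paper simplifies the convergence theory of a family of projection methods for the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge 0\quad \forall x\in C. \tag{VIP}$$

Here $C$ is a closed convex set in a real Hilbert space $\mathcal H$, and $M:\mathcal H\to\mathcal H$. We write $S$ for the solution set and always suppose that $S\neq\emptyset$.

We first recall the methods. Korpelevich's extragradient method [1] projects onto $C$ twice per iteration. Censor, Gibali and Reich [2] showed that a half-space can take the place of $C$ in the second projection. Tan, Qin and Cho [3] allowed different step sizes in the two projections, and added an inertial term and Moudafi's viscosity step [4]. Their step sizes follow either a non-monotonic rule derived from Liu and Yang [5] or the Armijo rule of Cai, Dong and Peng [6]. Their main result [3, Theorem 3.1] and its variants [3, Theorems 3.2–3.4] assert convergence in norm.

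The proofs of such results known to us have two substantial parts. The first shows that weak limits of approximate solutions lie in $S$. In [3] this is quoted from Thong, Hieu and Rassias [7]. The usual argument (see Vuong [8] and the proof of [9, Theorem 2.1]) bounds $\|My_n\|$ away from zero, selects tolerances $\varepsilon_k$ and indices $n_k$, and shifts a test point by $\varepsilon_kMy_{n_k}/\|My_{n_k}\|^2$. It then passes to the limit and applies Minty's lemma [10]. The shifted point may leave $C$, so pseudomonotonicity is assumed on all of $\mathcal H$.

The second part deals with the fact that the distance to the limit need not decrease. One bounds the iterates by induction, derives recursions for the squared distance, and applies a lemma on real sequences. In [3] this is the lemma of Saejung and Yotkaew [11]. An alternative is to combine the lemmas of Xu [12] and Maingé [13]. The closest abstract results we know are those of Aoyama, Kimura and Kohsaka [14] and Aoyama and Kohsaka [15] on sequences of quasinonexpansive mappings; see also [16].

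We replace both parts by direct arguments. For the first, a single half-space separates a given non-solution both from $S$ and from the tail of any sequence of approximate solutions converging weakly to it. For the second, we show that for each $r>0$ the distance $a_n$ from the $n$th iterate to the proposed limit eventually satisfies

$$a_{n+1}\le\max\{r,\ a_n-c\varphi_n\}$$

for some $c>0$. The viscosity weights $\varphi_n$ have infinite sum, so convergence follows at once. We also observe that the last two algorithms of [3] are the first two with renamed parameters.

Section 2 contains the half-space argument. Section 3 states the algorithms and proves the four theorems, and Section 4 concludes. Since the algorithms are unchanged, we refer to [3] for numerical experiments.

## 2 Preliminaries

We use $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and a point $y\in K$ equals $P_K(v)$ if and only if

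$$\langle v-y,x-y\rangle\le0\quad\forall x\in K. \tag{2.1}$$

Beyond this we use only Banach's contraction principle and three textbook facts: bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed.

The mapping $M$ is called

- *pseudomonotone on $C$* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in C$;
- *sequentially weakly continuous on $C$* if $y_n\in C$ and $y_n\rightharpoonup q$ imply $My_n\rightharpoonup Mq$.

**Lemma 2.1** *Let $M$ be uniformly continuous on $\mathcal H$, and pseudomonotone and sequentially weakly continuous on $C$.*

(i) *The set $S$ is closed and convex.*

(ii) *Let $y_n=P_C(u_n-t_nMu_n)$, where $\{t_n\}$ is positive and bounded. If $u_n\rightharpoonup q$ and $(u_n-y_n)/t_n\to0$, then $q\in S$.*

*Proof* Given $q\in C\setminus S$, choose $x\in C$ with $\langle Mq,x-q\rangle<0$. By continuity, some point $w$ of the open segment from $q$ to $x$ satisfies $\langle Mw,x-q\rangle<0$. Then

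$$\langle Mw,w-q\rangle<0\qquad\text{and}\qquad\langle Mq,w-x\rangle>0 .$$

The closed half-space $D=\{y:\langle Mw,w-y\rangle\ge0\}$ therefore excludes $q$. By pseudomonotonicity, it contains every $y\in C$ with $\langle My,w-y\rangle\ge0$.

(i) In particular $S\subset D$. As $q\in C\setminus S$ was arbitrary, $S$ is the intersection of $C$ with a family of closed half-spaces.

(ii) We have $u_n-y_n\to0$, so $y_n\rightharpoonup q\in C$ and $My_n-Mu_n\to0$. Suppose that $q\notin S$, and take $x,w,D$ as above. By (2.1),

$$\langle My_n,w-y_n\rangle\ \ge\ \langle My_n,w-x\rangle+\Big\langle \frac{u_n-y_n}{t_n}+My_n-Mu_n,\ x-y_n\Big\rangle\ \longrightarrow\ \langle Mq,w-x\rangle>0 .$$

Thus $y_n\in D$ for all large $n$. Hence $q\in D$, a contradiction. □

## 3 Main results

### 3.1 Methods of the first type

We work under the following conditions.

- **(C1)** $C\subset\mathcal H$ is closed and convex, and $S\ne\emptyset$.
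- **(C2)** $M$ is $L$-Lipschitz continuous on $\mathcal H$, and pseudomonotone and sequentially weakly continuous on $C$.
- **(C3)** $f:\mathcal H\to\mathcal H$ is a contraction with constant $\rho\in[0,1)$.
- **(C4)** $\varphi_n\in(0,1)$ and $\epsilon_n>0$ satisfy $\varphi_n\to0$, $\sum_n\varphi_n=\infty$ and $\epsilon_n/\varphi_n\to0$.

Under (C1), (C3) and the hypotheses of Lemma 2.1, the map $P_S\circ f$ is a well-defined contraction. We denote its fixed point by $x^\dagger$.

---

**Algorithm 3.1** ([3])

**Initialization:** Fix $\theta,\lambda_1>0$, $\eta\in(0,1)$, $\beta\in(0,2/(1+\eta))$, a summable sequence $\xi_n\ge0$, and $x_0,x_1\in\mathcal H$.

**Iterative steps:** For $n\ge1$, let $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$. Put

$$\begin{aligned}
u_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=P_C(u_n-\lambda_nMu_n),\\
T_n&=\{x\in\mathcal H:\langle u_n-\lambda_nMu_n-y_n,x-y_n\rangle\le0\},\\
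z_n&=P_{T_n}(u_n-\beta\lambda_nMy_n),\\
x_{n+1}&=\varphi_nf(x_n)+(1-\varphi_n)z_n .
\end{aligned}\tag{3.1}$$

With $R_n=\|u_n-y_n\|^2+\|z_n-y_n\|^2$ and $\Delta_n=2\langle Mu_n-My_n,z_n-y_n\rangle$, set

$$\lambda_{n+1}=\begin{cases}\min\{\eta R_n/\Delta_n,\ \lambda_n+\xi_n\},&\Delta_n>0,\\ \lambda_n+\xi_n,&\Delta_n\le0.\end{cases}\tag{3.2}$$

---

**Remark 3.1** This setting contains that of [3]. It differs in three respects.

- Pseudomonotonicity is required only on $C$, whereas [3] requires it on $\mathcal H$.
- In [3], $f$ is declared as a map $C\to C$ but is evaluated at $x_n$, which may lie outside $C$. We therefore define it on $\mathcal H$. A contraction given only on $C$ extends as $f\circ P_C$, with the same $\rho$ and $x^\dagger$.
- In [3], the iteration stops at the solution $y_n$ if $u_n=y_n$ or $My_n=0$. We do not need this test, and every infinite run with the test is also a run without it.

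The first lemma is the usual extragradient inequality, proved for all $\beta>0$ at once.

**Lemma 3.1** *Assume (C1), and let $M$ be pseudomonotone on $C$. Let $y_n,z_n$ be given by (3.1) with $\lambda_n,\beta>0$. If $\lambda_n\Delta_n\le\kappa R_n$, then for every $p\in S$,*

$$\|z_n-p\|^2\le\|u_n-p\|^2-\big(1-|1-\beta|-\beta\kappa\big)R_n .$$

*Proof* We drop the index $n$. By (2.1), $p\in C\subset T$, and by pseudomonotonicity, $\langle My,y-p\rangle\ge0$. Since $z\in T$, we also have $\lambda\langle Mu,z-y\rangle\ge\langle u-y,z-y\rangle$. Applying (2.1) to $P_T$, we get

$$2\langle u-z,z-p\rangle\ge2\beta\lambda\langle My,z-p\rangle\ge2\beta\lambda\langle My,z-y\rangle\ge2\beta\langle u-y,z-y\rangle-\beta\kappa R .$$

Adding $\|u-z\|^2=R-2\langle u-y,z-y\rangle$ gives

$$\|u-p\|^2-\|z-p\|^2\ge(1-\beta\kappa)R-2(1-\beta)\langle u-y,z-y\rangle .$$

The claim follows because $2|\langle u-y,z-y\rangle|\le R$. □

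The prescribed range of $\beta$ says exactly that

$$1-|1-\beta|-\beta\eta=\min\{\beta(1-\eta),\ 2-\beta(1+\eta)\}>0. \tag{3.3}$$

The next lemma is the core of the proof. It does not depend on the step size rule.

**Lemma 3.2** *Assume (C3) and (C4). Let $S$ be nonempty, closed and convex, and let $p=P_S(f(p))$. Suppose that the sequences in (3.1) have the following properties.*

(a) *There is $\sigma>0$ such that $\|z_n-p\|^2\le\|u_n-p\|^2-\sigma R_n$ for all large $n$.*

(b) *If $u_n\rightharpoonup q$ and $u_n-y_n\to0$ along a subsequence, then $q\in S$.*

*Then $x_n\to p$.*

*Proof* Write $a_n=\|x_n-p\|$. Fix $r>0$ and put $c=(1-\rho)r/2$. It suffices to show that

$$a_{n+1}\le\max\{r,\ a_n-c\varphi_n\}\quad\text{for all large }n. \tag{3.4}$$

Indeed, since $\sum_n\varphi_n=\infty$, (3.4) forces $a_n$ to enter $[0,r]$ and then keeps it there.

Suppose that (3.4) fails for infinitely many $n$. From now on $n$ runs through these indices only, and is so large that (a) applies. Put

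$$d_n=\|u_n-p\|-\|z_n-p\|\ge0,\qquad b_n=\frac{\langle f(p)-p,\ x_{n+1}-p\rangle}{a_{n+1}}\le\|f(p)-p\| .$$

Take the inner product of

$$x_{n+1}-p=\varphi_n\big(f(x_n)-f(p)\big)+\varphi_n\big(f(p)-p\big)+(1-\varphi_n)(z_n-p)$$

with the unit vector $(x_{n+1}-p)/a_{n+1}$. Since $\|u_n-x_n\|\le\epsilon_n$, we obtain

$$a_n-c\varphi_n<a_{n+1}\le\varphi_n(\rho a_n+b_n)+(1-\varphi_n)(a_n+\epsilon_n-d_n),$$

and therefore

$$(1-\rho)a_n+\frac{1-\varphi_n}{\varphi_n}\,d_n\ \le\ c+b_n+\frac{\epsilon_n}{\varphi_n}. \tag{3.5}$$

The right side is bounded above. So along our indices $a_n$ is bounded and $d_n\to0$. By (a), $\sigma R_n\le2(a_n+\epsilon_n)d_n\to0$. Thus $u_n-y_n\to0$ and $z_n-x_n\to0$, and

$$x_{n+1}-x_n=\varphi_n\big(f(x_n)-x_n\big)+(1-\varphi_n)(z_n-x_n)\to0 .$$

Pass to a subsequence along which $x_n\rightharpoonup q$. Then $u_n\rightharpoonup q$ and $x_{n+1}\rightharpoonup q$. By (b), $q\in S$, so (2.1) gives

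$$a_{n+1}b_n\to\langle f(p)-p,q-p\rangle\le0 .$$

Since $a_{n+1}>r$ and $a_{n+1}-a_n\to0$, we have $\limsup b_n\le0$ and $\liminf a_n\ge r$. Now (3.5) yields $(1-\rho)r\le c$, contrary to the choice of $c$. □

**Theorem 3.1** *Under (C1)–(C4), the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the unique $x^\dagger\in S$ with $x^\dagger=P_S(f(x^\dagger))$.*

*Proof* Lipschitz continuity gives $\Delta_n\le LR_n$, so $\lambda_n\ge\min\{\lambda_1,\eta/L\}$ by (3.2). Moreover, $\lambda_n+\sum_{k\ge n}\xi_k$ is nonincreasing. Hence $\lambda_n$ has a finite positive limit, and Lemma 2.1(ii) gives (b).

By (3.2), Lemma 3.1 applies with $\kappa=\eta\lambda_n/\lambda_{n+1}$, which tends to $\eta$. Together with (3.3), this gives (a) for $p=x^\dagger$. Apply Lemma 3.2. □

For the Armijo version, (C2) is weakened as follows.

- **(C5)** $M$ is uniformly continuous on $\mathcal H$, and pseudomonotone and sequentially weakly continuous on $C$.

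---

**Algorithm 3.2** ([3])

**Initialization:** Fix $\delta>0$ and $\ell\in(0,1)$, and take $\theta,\eta,\beta,x_0,x_1$ as in Algorithm 3.1.

**Iterative steps:** Use (3.1), where $\lambda_n$ is the first of the trial steps $\delta,\delta\ell,\delta\ell^2,\dots$ for which

$$\lambda_n\Delta_n\le\eta R_n. \tag{3.6}$$

In this test, $y_n$, $T_n$ and $z_n$ are computed from $u_n$ with the step under trial.

---

We say that $t>0$ is *rejected at $u$* if (3.6) fails for $u_n=u$ and $\lambda_n=t$.

**Lemma 3.3** *Assume (C1) and (C5). If $v_k\rightharpoonup q$, $t_k\to0$, and each $t_k$ is rejected at $v_k$, then $q\in S$. Moreover, the search in Algorithm 3.2 always terminates.*

*Proof* If $t$ is rejected at $u$, the trial points $y,z$ satisfy

$$2t\langle Mu-My,z-y\rangle>\eta\big(\|u-y\|^2+\|z-y\|^2\big)\ge2\eta\|u-y\|\,\|z-y\| .$$

Hence $z\ne y$, and the Cauchy–Schwarz inequality gives

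$$\eta\|u-y\|<t\|Mu-My\|. \tag{3.7}$$

Choose $h>0$ such that $\|Mv-Mv'\|\le1$ whenever $\|v-v'\|\le h$. Subdividing the segment $[0,v]$ gives $\|Mv\|\le\|M0\|+1+\|v\|/h$, so $M$ is bounded on bounded sets.

Put $w_k=P_C(v_k-t_kMv_k)$. The sequences $Mv_k$, $w_k$ and $Mw_k$ are bounded, so (3.7) gives $v_k-w_k\to0$. Then $Mv_k-Mw_k\to0$, and (3.7) now gives $(v_k-w_k)/t_k\to0$. By Lemma 2.1(ii), $q\in S$.

If every $\delta\ell^k$ were rejected at some $u$, the choice $v_k=u$ would give $u\in S$. But then $P_C(u-\delta Mu)=u$ by (2.1), which contradicts (3.7). □

**Theorem 3.2** *Under (C1) and (C3)–(C5), Algorithm 3.2 is well defined, and its sequence $\{x_n\}$ converges in norm to $x^\dagger=P_S(f(x^\dagger))$.*

*Proof* The algorithm is well defined by Lemma 3.3. Property (a) follows from Lemma 3.1 with $\kappa=\eta$ and (3.3).

For (b), refine the given subsequence so that $\lambda_n\to\lambda\in[0,\delta]$. If $\lambda>0$, Lemma 2.1(ii) gives $q\in S$. If $\lambda=0$, then $\lambda_n/\ell$ is rejected at $u_n$ for large $n$, and Lemma 3.3 gives $q\in S$. Apply Lemma 3.2. □

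### 3.2 Methods of the second type

The remaining algorithms of [3] move the factor $\beta$ to the first projection.

---

**Algorithms 3.3 and 3.4** ([3])

Take $\eta\in(0,1)$ and $\beta\in(1/(2-\eta),1/\eta)$. Proceed as in Algorithms 3.1 and 3.2, respectively, with the three middle lines of (3.1) replaced by

$$\begin{aligned}
y_n&=P_C(u_n-\beta\lambda_nMu_n),\\
T_n&=\{x\in\mathcal H:\langle u_n-\beta\lambda_nMu_n-y_n,x-y_n\rangle\le0\},\\
z_n&=P_{T_n}(u_n-\lambda_nMy_n).
\end{aligned}\tag{3.8}$$

---

**Theorem 3.3** *Assume (C1), (C3) and (C4). The sequence $\{x_n\}$ is well defined and converges in norm to $x^\dagger=P_S(f(x^\dagger))$ for Algorithm 3.3 under (C2), and for Algorithm 3.4 under (C5).*

*Proof* Put

$$\lambda_n'=\beta\lambda_n,\qquad\beta'=1/\beta,\qquad\eta'=\beta\eta,\qquad\xi_n'=\beta\xi_n,\qquad\delta'=\beta\delta .$$

In the primed parameters, (3.8) becomes the three middle lines of (3.1). Multiplying (3.2) and (3.6) by $\beta$ gives the same rules in the primed parameters. Finally, $\beta<1/\eta$ means $\eta'<1$, and $\beta>1/(2-\eta)$ means $\beta'<2/(1+\eta')$. Thus $\{x_n\}$ is generated by Algorithm 3.1 or 3.2 with admissible parameters, and Theorem 3.1 or 3.2 applies. □

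**Remark 3.2** The savings over the earlier proofs are as follows.

- Inequality (3.5) supplies boundedness, the vanishing of the residuals and the final contradiction, each only along the indices where it is needed. It replaces the boundedness induction, the two recursions [3, (3.16) and (3.18)] with their five auxiliary constants, and the lemma of [11]. The lemmas of [12, 13] are not used either, and there is no case distinction on the behavior of $\{a_n\}$.
- Lemma 2.1 applies pseudomonotonicity with one fixed point $w\in C$. It needs no lower bound on $\|My_n\|$, no separate case $Mq=0$, and no tolerances or shifted test points. The same half-space shows that $P_S$ exists.
- Lemma 3.1 and the substitution in Theorem 3.3 replace [3, Lemmas 3.2, 3.5, 3.7 and 3.9], each of which has two cases.

**Remark 3.3** Several ideas above come from earlier work.

- Moving a short way along a segment, as in Lemma 2.1, is Minty's device (see [10]).
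- Lemma 3.1 condenses the computation in [2, 3], and the step size argument in Theorem 3.1 is essentially that of [5]. Examining the last rejected step is standard for Armijo rules (see, e.g., [6]).
- Properties (a) and (b) are versions of the hypotheses in [14, 15], and the norm difference $d_n$ is the usual quantity in that theory. The contribution of Lemma 3.2 is its proof.
- Attention to the indices where the distance fails to drop goes back to [11, 13]. Concluding from a nonsummable decrease outside a small ball is familiar from subgradient methods [17].

## 4 Conclusions

We have proved the four strong convergence theorems of [3] from elementary Hilbert space facts. All parameter ranges and continuity assumptions are those of [3], and pseudomonotonicity is needed only on the feasible set. The main theorem requires just Lemmas 2.1, 3.1 and 3.2 and the convergence of the step sizes. The Armijo variant adds Lemma 3.3, and the other two variants follow by a change of parameters.
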